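# How many plane waves does the turning bands method need on the sphere?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Covariance functions; Discrepancy; Schoenberg coefficients; Spheres; Turning bands

**Abstract.** The turning bands method of Emery, Furrer and Porcu simulates a random field on $\mathbb S^2$ by plane waves with independent frequencies, correlated amplitudes and a common uniform phase. We optimize it over all continuations and frequency distributions that give an isotropic output. For variograms that are $O(\theta^\alpha)$, $0<\alpha<2$, the worst-case number of waves needed for a uniform covariance error $\varepsilon$ has exact order $\varepsilon^{-5/(3\alpha)}$, $\varepsilon^{-2}\log^2(1/\varepsilon)$ or $\varepsilon^{-7/(3\alpha+1)}$, according as $\alpha$ is below, at or above $5/6$. The Chentsov and exponential models have orders $\varepsilon^{-7/4}$ and $\varepsilon^{-5/3}$.

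## 1. Introduction

Isotropic Gaussian random fields on the sphere are standard models in cosmology, climatology and geostatistics (Marinucci and Peccati, 2011). They are often simulated by truncating their expansion in spherical harmonics (Lang and Schwab, 2015). Harmonics or Legendre waves of random, unbounded degree reproduce any isotropic covariance exactly (Emery and Porcu, 2019; Lantuéjoul et al., 2019; Alegría et al., 2020). The stationary spectral method needs only cosines, but on the sphere it is confined to chordal models, the restrictions of isotropic covariances of $\mathbb R^3$ (Yadrenko, 1983).

Emery et al. (2019) showed how to go beyond the chordal models with cosines. They continue each harmonic component of the field to $\mathbb R^3$ by a radial profile of Gaussian type, draw $K$ independent frequencies, and correlate the amplitudes. At degree $n$, the covariance has a relative bias of order $n^2/K$. If the Schoenberg coefficients decay like $n^{-1-\alpha}$, $0<\alpha<2$, then keeping the truncation error and the bias below $\varepsilon$ takes about $\varepsilon^{-1/\alpha}$ degrees with $\varepsilon^{-2/\alpha}$ waves each, or $\varepsilon^{-3/\alpha}$ waves in all.

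Since the values off the sphere are discarded, the continuation is a free choice. We ask how many waves the method needs when the continuation and the frequency distribution are chosen as well as possible, subject to the output being isotropic. The answer has four parts:

- One trace inequality describes the isotropic covariances that $K$ waves can produce, up to a factor of two in $K$;
- For variograms that are $O(\theta^\alpha)$, $0<\alpha<2$, we find the exact worst-case order of the number of waves. It changes form at $\alpha=5/6$;
- The Chentsov and exponential covariances both have $\alpha=1$, yet their orders are different. The original count $\varepsilon^{-3}$ drops to $\varepsilon^{-7/4}$ and $\varepsilon^{-5/3}$, respectively;
- For the same classes, we find the worst-case orders of the numbers of degrees and of spherical harmonics in an isotropic covariance within $\varepsilon$ of the target. Both are polynomially smaller than for truncation.

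We have not found this optimization problem in the literature. The trace criterion is related to optimal design (Elfving, 1952) and to the degrees of freedom governing random features (Bach, 2017). Our way of thinning a Schoenberg sequence adapts the partial coloring arguments of Matoušek (1996) and Siegel (2023) for zonoids. The last item has a trigonometric precedent in DeVore and Temlyakov (1995).

Section 2 describes the covariances that the method can produce. Section 3 gives the optimal orders and a construction attaining the worst-case order. Section 4 discusses the scope of the results, and the remaining proofs are in the Appendix.

## 2. Covariances produced by the turning bands method

### 2.1. Isotropic and chordal covariances

Let $\theta$ be the great circle distance between $s,s'\in\mathbb S^2$. By Schoenberg (1942), the continuous isotropic covariances are the functions
$$C_a(\theta)=\sum_{n\ge0}a_nP_n(\cos\theta),\qquad a_n\ge0,\quad \sum_n a_n<\infty ,$$
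where $P_n$ is the Legendre polynomial. Let $\sigma$ be the uniform probability on $\mathbb S^2$, let $\mathcal Y_{\ell,n}$, $|\ell|\le n$, be real spherical harmonics orthonormal in $L^2(\sigma)$, and let $j_n(\rho)=\sqrt{\pi/(2\rho)}\,J_{n+1/2}(\rho)$. We shall use the identities
$$\sum_\ell \mathcal Y_{\ell,n}(s)\mathcal Y_{\ell,n}(s')=(2n+1)P_n(\cos\theta),\qquad \int e^{\imath\rho\langle u,s\rangle}\mathcal Y_{\ell,n}(u)\,\sigma(\mathrm du)=\imath^nj_n(\rho)\mathcal Y_{\ell,n}(s).\tag{2.1}$$

For a finite measure $\nu$ on $[0,\infty)$ with total mass $|\nu|$, put $\lambda_n(\nu)=\int j_n^2\,\mathrm d\nu$. The associated chordal covariance is
$$D_\nu(\theta)=\int j_0\big(2\rho\sin(\theta/2)\big)\,\nu(\mathrm d\rho)=\sum_{n\ge0}(2n+1)\lambda_n(\nu)P_n(\cos\theta).$$

### 2.2. The method with an arbitrary continuation

A *design* consists of a probability measure $G$ on $\mathbb R^3$, a Borel map $w=(w_i)$ from $\mathbb R^3$ to real $\ell^2$, and a $G$-integrable function $q\ge\|w\|^2$. Given a design and a positive integer $K$, draw:

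1. Independent frequencies $\omega_1,\dots,\omega_K$ with law $G$;
2. Amplitudes $B_1,\dots,B_K$ that, given the frequencies, are centered and jointly Gaussian, with variances $2q(\omega_k)$ and covariances $2\langle w(\omega_k),w(\omega_{k'})\rangle$ for $k\ne k'$;
3. An independent phase $\phi$, uniform on $[0,2\pi]$.

The output is
$$Y(s)=\frac1K\sum_{k=1}^KB_k\cos(\langle\omega_k,s\rangle+\phi).\tag{2.2}$$
When $G$ has a density $g$ and $q=\|w\|^2$, this is Eq. (3.1) of Emery et al. (2019), for the continuation with spectral density $g(\omega)g(\omega')\langle w(\omega),w(\omega')\rangle$. Allowing $q>\|w\|^2$ also includes the stationary spectral method, which is the case $w=0$. Normalized sums of independent copies of $Y$ are asymptotically Gaussian and have the same covariance as $Y$.

Averaging over $\phi$ and separating the terms $k\ne k'$ from the terms $k=k'$ shows that this covariance is $R+D$, where
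$$R(s,s')=\frac{K-1}{K}\iint\cos(\langle\omega,s\rangle-\langle\omega',s'\rangle)\langle w(\omega),w(\omega')\rangle\,G(\mathrm d\omega)G(\mathrm d\omega'),$$
$$D(s,s')=\frac1K\int\cos\langle\omega,s-s'\rangle\,q(\omega)\,G(\mathrm d\omega).$$
Up to the factor $(K-1)/K$, the kernel $R$ is the covariance of the continuation, and $D$ is the bias. From now on both are restricted to the sphere. We call the design *admissible* for $K$ if $R+D$ is isotropic.

For a nonnegative sequence $r$, define
$$T(r,\nu)=\sum_{n\ge0}\frac{r_n}{\lambda_n(\nu)},\qquad\text{with } 0/0=0 .$$

**Theorem 2.1.** *(i) Consider a design admissible for $K$, and let $\nu$ be the image of the measure $qG/K$ under $\omega\mapsto\|\omega\|$. The averages of $D$ and $R$ over rotations are $D_\nu$ and some $C_r$, so that $R+D=C_r+D_\nu$. Moreover,*
$$T(r,\nu)\le 2(K-1).$$
*The factor $2$ can be omitted if $qG$ is invariant under $\omega\mapsto-\omega$.*

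*(ii) Conversely, if $\nu\neq0$ and $T(r,\nu)<K-1$, there is a design with $qG$ rotation invariant, $R=C_r$ and $D=D_\nu$.*

The proof is in Appendix A.2. It shows that the radial profile to use at degree $n$ is
$$t\longmapsto\frac1{\lambda_n(\nu)}\int j_n(\rho t)j_n(\rho)\,\nu(\mathrm d\rho).$$

## 3. The optimal number of waves

### 3.1. Orders of growth

Fix a target $C=C_a$. Let $K_{\rm tot}(C,\varepsilon)$ be the least $K$ for which an admissible design satisfies
$$\|R+D-C\|_\infty\le\varepsilon .$$
Define $K_{\rm sep}(C,\varepsilon)$ in the same way from the stronger requirement
$$\|R-C\|_\infty+\|D\|_\infty\le\varepsilon .$$
The second criterion controls the two errors separately, as Emery et al. (2019) do. The first lets them cancel.

For $0<\alpha<2$, we consider two conditions, in which $A$ is a positive constant:

- $(\mathrm H_\alpha)$: $C(0)-C(\theta)\le A\theta^\alpha$ for all $\theta$;
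- $(\mathrm P_\alpha)$: $a_n\le An^{-1-\alpha}$ for all $n\ge1$, and $a_n\ge A^{-1}n^{-1-\alpha}$ for all odd $n$.

Since $1-P_n(\cos\theta)\le\min(2,n^2\theta^2)$, the second implies the first, with another constant. Throughout, $\varepsilon$ is sufficiently small, and the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend at most on $C$ and $\alpha$. Put
$$\Phi_\alpha(\varepsilon)=\begin{cases}\varepsilon^{-5/(3\alpha)},&0<\alpha<5/6,\\ \varepsilon^{-2}\log^2(1/\varepsilon),&\alpha=5/6,\\ \varepsilon^{-7/(3\alpha+1)},&5/6<\alpha<2.\end{cases}$$

**Theorem 3.1.** *Let $0<\alpha<2$.*

*(i) Under $(\mathrm H_\alpha)$, $K_{\rm tot}(C,\varepsilon)\le K_{\rm sep}(C,\varepsilon)\lesssim\Phi_\alpha(\varepsilon)$.*

*(ii) Under $(\mathrm P_\alpha)$, $K_{\rm sep}(C,\varepsilon)\asymp\Phi_\alpha(\varepsilon)$.*

*(iii) Under $(\mathrm P_\alpha)$, if also $a_n=0$ for all even $n$, then $K_{\rm tot}(C,\varepsilon)\asymp\Phi_\alpha(\varepsilon)$.*

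Thus $\Phi_\alpha$ is the worst-case order under $(\mathrm H_\alpha)$ for both criteria. For particular targets, cancellation does help.

**Theorem 3.2.** *Suppose that $a_n\asymp(n+1)^{-2}$ for all $n\geq 0$ and that $\liminf_{\delta\downarrow0}|C(\pi-\delta)-C(\pi)|/\delta>0$. Then*
$$K_{\rm tot}(C,\varepsilon)\asymp\varepsilon^{-5/3}.$$

Three standard models illustrate these results. Their Schoenberg coefficients can be found in Alegría et al. (2020).

| Model | Coefficients | $K_{\rm sep}$ | $K_{\rm tot}$ |
|---|---|---|---|
| Chentsov, $1-2\theta/\pi$ | $\asymp n^{-2}$ for odd $n$, zero for even $n$ | $\asymp\varepsilon^{-7/4}$ | $\asymp\varepsilon^{-7/4}$ |
| Exponential, $e^{-\kappa\theta}$, $\kappa>0$ | $\asymp(n+1)^{-2}$ | $\asymp\varepsilon^{-7/4}$ | $\asymp\varepsilon^{-5/3}$ |
| Spectral Matérn, $\kappa>0$, $0<\alpha<2$ | $\propto(\kappa^2+n^2)^{-(1+\alpha)/2}$ | $\asymp\Phi_\alpha(\varepsilon)$ | $\lesssim\Phi_\alpha(\varepsilon)$ |

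The same arguments apply to simulation by spherical harmonics. A Gaussian field with covariance $C_r$ is generated by $\sum_{r_n>0}(2n+1)$ independent Gaussian variables.

**Theorem 3.3.** *Under $(\mathrm H_\alpha)$, $0<\alpha<2$, there is a nonnegative sequence $r$ with $\|C_r-C\|_\infty\le\varepsilon$ and*
$$\#\{n:r_n>0\}\lesssim\varepsilon^{-1/(1+\alpha)},\qquad \sum_{r_n>0}(2n+1)\lesssim\begin{cases}\varepsilon^{-1/\alpha},&\alpha<1,\\ \varepsilon^{-1}\log(1/\varepsilon),&\alpha=1,\\ \varepsilon^{-2/(1+\alpha)},&\alpha>1.\end{cases}$$
*Under $(\mathrm P_\alpha)$, every nonnegative $r$ with $\|C_r-C\|_\infty\le\varepsilon$ satisfies the two reverse inequalities.*

For comparison, truncation under $(\mathrm P_\alpha)$ needs order $\varepsilon^{-1/\alpha}$ degrees and $\varepsilon^{-2/\alpha}$ harmonics.

### 3.2. Construction of the design

For positive integers $N$ and $M$, cut the block $I_N=[N,2N)$ into $M$ half-open intervals of equal length, called *cells*. Write $r(J)=\sum_{n\in J}r_n$, and put
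$$\theta^*=\operatorname{dist}(\theta,\pi\mathbb Z),\qquad \Lambda(z)=\min(z,1/z)^{1/4}.$$
The following lemma is proved in Appendix A.3.

**Lemma 3.4.** *For any nonnegative $(a_n)_{n\in I_N}$, there is a nonnegative $(r_n)_{n\in I_N}$ with fewer than $8M$ nonzero entries such that $r(J)=a(J)$ for every cell $J$ and, with an absolute constant,*
$$\Big|\sum_{n\in I_N}(r_n-a_n)P_n(\cos\theta)\Big|\lesssim\frac{a(I_N)}M\,\Lambda\Big(\frac{1+N\theta^*}M\Big)\qquad\text{for all }\theta .$$

We now prove Theorem 3.1(i), using the classical estimates of Appendix A.1. Let $N$ run over the powers of two in $[1,\varepsilon^{-1/\alpha}]$, and put
$$M_N=\lceil N^{-\alpha}/\varepsilon\rceil,\qquad \beta_N=\min\big(N^{2-\alpha},\,N^{5/3-2\alpha}/\varepsilon\big),\qquad \Sigma=\sum_N\beta_N^{1/2}.$$

1. *Thin the spectrum.* Apply Lemma 3.4 to each $I_N$ with $M=M_N$. Set $r_0=a_0$, and $r_n=0$ beyond the last block. By (A.2), $a(I_N)\lesssim N^{-\alpha}$ and the discarded tail is $O(\varepsilon)$. Hence
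$$|C_r(\theta)-C(\theta)|\lesssim\varepsilon+\varepsilon\sum_N\Lambda(z_N),\qquad z_N=\varepsilon N^\alpha(1+N\theta^*).$$
Since $z_{2N}\ge2^\alpha z_N$, the sum is bounded uniformly in $\theta$ and $\varepsilon$. Thus $\|C_r-C\|_\infty\lesssim\varepsilon$.

2. *Choose radial frequencies.* If $M_N\le N^{1/3}$ and $r(I_N)>0$, let $\mu_N$ be the uniform probability on the points $n+1/2$ with $n\in I_N$ and $r_n>0$. Otherwise let it be uniform on $[0,8N]$. By (A.4), every retained degree in $I_N$ has $\lambda_n(\mu_N)\gtrsim N^{-5/3}/\min(M_N,N^{1/3})$. Therefore
$$\sum_{n\in I_N}\frac{r_n}{\lambda_n(\mu_N)}\lesssim\beta_N .$$

3. *Mix the blocks.* Let $\nu=\varepsilon\delta_0+\varepsilon\Sigma^{-1}\sum_N\beta_N^{1/2}\mu_N$. Then $\|D_\nu\|_\infty=2\varepsilon$ and $T(r,\nu)\lesssim(a_0+\Sigma^2)/\varepsilon$.

4. *Count the waves.* The two expressions defining $\beta_N$ agree at $N_*=\varepsilon^{-3/(3\alpha+1)}$. Below $N_*$, the $\beta_N$ increase geometrically. Above $N_*$, they increase geometrically, stay equal to $1/\varepsilon$, or decrease geometrically, according as $\alpha$ is below, at or above $5/6$. In these three cases $\Sigma$ has the order of its last term, of $\varepsilon^{-1/2}\log(1/\varepsilon)$, and of $N_*^{1-\alpha/2}$. Thus
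$$\Sigma^2/\varepsilon\asymp\Phi_\alpha(\varepsilon).\tag{3.1}$$

Theorem 2.1(ii) now gives a design with $O(\Phi_\alpha(\varepsilon))$ waves and separate errors $O(\varepsilon)$. Rescaling $\varepsilon$ proves Theorem 3.1(i).

This order is also attained in the original form of the algorithm. Only finitely many $r_n$ are nonzero, so the atoms of $\nu$ can be spread over short intervals, which gives $G$ a density. One can then replace $q$ by the radial function $\|w\|^2$. This preserves $R$ and admissibility, and does not increase $\|D\|_\infty$.

## 4. Discussion

The exponent $5/6$ comes from the turning point of the Bessel function. Near $\rho=n$, the function $j_n$ has size $n^{-5/6}$, whereas its root mean square on $[n,2n]$ has order $n^{-1}$. Frequencies placed at turning points therefore pay off when a block contains fewer than about $N^{1/3}$ degrees. Lemma 3.4 makes the high blocks that sparse. It preserves the covariance in the uniform norm, but it does not preserve the individual Schoenberg coefficients.

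The lower bounds of Theorems 3.1 and 3.2 also hold for sums of independent admissible runs, with $K$ the total number of waves. Indeed, their proofs use the number of waves only through $T(r,\nu)\le2K$, and
$$T(r+r',\nu+\nu')\le T(r,\nu)+T(r',\nu').$$
This covers simulation degree by degree.

These bounds concern the generator (2.2) with isotropic output. We make no claim about dependent frequencies, other phase distributions, or designs redrawn at random for each copy. The number of copies needed for approximate Gaussianity is a separate question.

## Appendix A. Proofs

### A.1. Classical estimates

For $n\ge1$ and $0<\theta\le\pi/2$,
$$|P_n(\cos\theta)|\le\min\Big\{1,\sqrt{\tfrac{2}{\pi n\sin\theta}}\Big\},\qquad |P_{n+2}(\cos\theta)-P_n(\cos\theta)|\lesssim\sqrt{\theta/n}.\tag{A.1}$$
The first bound is Theorem 7.3.3 of Szegő (1975). The second follows from the identity
$$P_n(t)-P_{n+2}(t)=\frac{2n+3}{(n+1)(n+2)}(1-t^2)P'_{n+1}(t)$$
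and the bound $|P_{n+1}'(\cos\theta)|\lesssim n^{1/2}\theta^{-3/2}$, a case of his Theorem 7.32.2.

For $n\ge x\ge1$, the first bound gives $P_n(\cos(1/x))\le\sqrt{2/(\pi\sin1)}<7/8$. Every isotropic covariance therefore satisfies
$$\sum_{n\ge x}a_n\le8\big(C_a(0)-C_a(1/x)\big),\qquad x\ge1.\tag{A.2}$$

For $n\ge1$ we use three bounds on Bessel functions:

- the elementary bound $|j_n(\rho)|\le\rho^n/(2n+1)!!$;
- $|J_{n+1/2}(\rho)|\le (n+1/2)^{-1/3}$ (Landau, 2000);
- $j_n(\rho)^2\le\rho^{-1}|\rho^2-n(n+1)|^{-1/2}$ (Krasikov, 2014; Theorem 5 of the arXiv version).

Apply the first for $\rho\le n/2$. For larger $\rho$, apply the second if $|\rho-n|<n^{1/3}$ and the third otherwise. This gives
$$j_n(\rho)^2\lesssim\begin{cases}(e/4)^{2n},&\rho\le n/2,\\ \rho^{-3/2}\big(|\rho-n|+n^{1/3}\big)^{-1/2},&\rho\ge n/2.\end{cases}\tag{A.3}$$

Finally, for $n\in I_N$,
$$j_n(n+\tfrac12)^2\gtrsim n^{-5/3},\qquad\int_0^\infty j_n^2\,\mathrm d\rho=\frac{\pi}{4n+2},\qquad\int_0^{8N}j_n^2\,\mathrm d\rho\ge\frac1{4N}.\tag{A.4}$$
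The first statement is the classical estimate $J_\mu(\mu)\asymp\mu^{-1/3}$ for $\mu\ge1$. The second is Plancherel's identity for $2\imath^nj_n(\rho)=\int_{-1}^1e^{\imath\rho t}P_n(t)\,\mathrm dt$. The third follows from the second, since Krasikov's bound gives $\int_{8N}^\infty j_n^2\,\mathrm d\rho\le1/(2\sqrt{15}\,N)$.

### A.2. Proof of Theorem 2.1

Write $\lambda_n=\lambda_n(\nu)$.

(i) The average of $\cos\langle\omega,s-s'\rangle$ over rotations is $j_0(\|\omega\|\,\|s-s'\|)$, so $D$ averages to $D_\nu$. The average of $R$ is a continuous isotropic covariance $C_r$. By admissibility, $R+D$ has Schoenberg coefficients $b_n=r_n+(2n+1)\lambda_n$.

Fix a finite set $F$ of degrees with $b_n>0$, and let $V$ be the real span of the corresponding harmonics. For $\varphi\in V$, put $\widehat\varphi(\omega)=\int e^{\imath\langle\omega,s\rangle}\varphi(s)\,\sigma(\mathrm ds)$. The quadratic forms of the two kernels are
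$$D[\varphi]=\frac1K\int|\widehat\varphi|^2q\,\mathrm dG,\qquad R[\varphi]=\frac{K-1}K\sum_i\Big|\int\widehat\varphi\,w_i\,\mathrm dG\Big|^2 .$$
The Cauchy–Schwarz inequality gives $R[\varphi]\le(K-1)D[\varphi]$. As $R+D$ is positive definite on $V$, so is $D$.

Let $(\varphi_j)$ be a $D$-orthonormal basis of $V$. The functions $e_j=\widehat\varphi_j\sqrt{q/K}$ are orthonormal in $L^2(G;\mathbb C)$, viewed as a real Hilbert space. Put $u_i=w_i/\sqrt q$, with $u_i=0$ where $q=0$. Bessel's inequality, applied to $u_i$ and $\imath u_i$, gives
$$\sum_jR[\varphi_j]=(K-1)\sum_{i,j}\Big|\int e_ju_i\,\mathrm dG\Big|^2\le2(K-1)\sum_i\int u_i^2\,\mathrm dG\le2(K-1).$$
If $qG$ is symmetric, the integrals $\int e_j\overline{e_k}\,\mathrm dG$ are real. The $e_j$ are then orthonormal in the complex sense, and the factor $2$ disappears.

Let $\mathbf D$ and $\mathbf R$ be the matrices of the two forms in the basis $(\mathcal Y_{\ell,n})$. The sum just bounded is $\operatorname{tr}(\mathbf D^{-1}\mathbf R)$. The matrix $\mathbf D+\mathbf R$ is diagonal, with entries $b_n/(2n+1)$. By (2.1), the $2n+1$ diagonal entries of $\mathbf D$ of degree $n$ have mean $\lambda_n$. Using $(\mathbf D^{-1})_{jj}\ge1/\mathbf D_{jj}$ and the convexity of $1/x$, we obtain
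$$\operatorname{tr}(\mathbf D^{-1}\mathbf R)=\operatorname{tr}\big(\mathbf D^{-1}(\mathbf D+\mathbf R)\big)-\dim V\ge\sum_{n\in F}\Big(\frac{b_n}{\lambda_n}-(2n+1)\Big)=\sum_{n\in F}\frac{r_n}{\lambda_n}.$$
Letting $F$ increase proves (i).

(ii) Let $\bar\nu$ be the image of $\nu\otimes\sigma$ under $(\rho,u)\mapsto\rho u$. For the degrees with $r_n>0$, define
$$v_{\ell,n}(\rho u)=\frac1{\lambda_n}\sqrt{\frac{r_n}{2n+1}}\;j_n(\rho)\mathcal Y_{\ell,n}(u).$$
Then $\|v\|$ is radial and $\int\|v\|^2\,\mathrm d\bar\nu=T(r,\nu)$. Set $v=0$ on the null set where its norm is infinite. The function $p=\|v\|^2+(K-1-T(r,\nu))/|\nu|$ is positive and has $\bar\nu$-integral $K-1$. Take
$$G=\frac{p\,\bar\nu}{K-1},\qquad w=\sqrt{K(K-1)}\,\frac vp,\qquad q=\frac{K(K-1)}p .$$
Then $q\ge\|w\|^2$ and $qG/K=\bar\nu$, so $D=D_\nu$. By (2.1), for $s\in\mathbb S^2$,
$$\sqrt{\frac{K-1}K}\int e^{\imath\langle\omega,s\rangle}w_{\ell,n}(\omega)\,G(\mathrm d\omega)=\imath^n\sqrt{\frac{r_n}{2n+1}}\;\mathcal Y_{\ell,n}(s).$$
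The addition formula in (2.1) now gives $R=C_r$. ∎

### A.3. Proof of Lemma 3.4

We use the partial coloring theorem of Lovett and Meka (2015; Theorem 4 of the arXiv version), with its tolerance sent to zero by compactness:

*If finitely many $v_j\in\mathbb R^p$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le p/16$, there is $x\in[-1,1]^p$ such that $|\langle x,v_j\rangle|\le c_j\|v_j\|$ for all $j$, and $|x_i|=1$ for at least $p/2$ indices.*

Put $S=a(I_N)$ and $y(\theta)=1+N\theta^*$. Suppose that $a$ has $m\ge8M$ nonzero entries. We shall remove at least $m/32$ of them, preserving nonnegativity and the mass of each cell, while changing the Legendre sum by a function $E$ with
$$|E(\theta)|\lesssim\frac Sm\Lambda\big(y(\theta)/m\big).\tag{A.5}$$

*Pairing.* At least $m/2$ of the nonzero entries are at most $2S/m$. Cut each cell into $\lfloor m/(8M)\rfloor$ equal parts, and split each part by the parity of $n$. This gives at most $m/4$ classes, each of diameter at most $16N/m$. Pairing the small entries within classes yields $p\ge m/8$ disjoint pairs $(n_i,n_i')$. By parity and (A.1),
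$$|P_{n_i}(\cos\theta)-P_{n_i'}(\cos\theta)|\lesssim\min\big(y^{1/2}/m,\;y^{-1/2}\big)=m^{-1/2}\Lambda(y/m)^2,\qquad y=y(\theta).$$
The vector $v(\theta)\in\mathbb R^p$ with entries $a_{n_i}\big(P_{n_i}(\cos\theta)-P_{n_i'}(\cos\theta)\big)$ therefore satisfies $\|v(\theta)\|\lesssim(S/m)\Lambda(y/m)^2$.

*Coloring.* Let $\theta_j=\pi j/(4N)$ for $0\le j<8N$, and put $v_j=v(\theta_j)$ and $c_j=c/\Lambda(y(\theta_j)/m)$. The numbers $y(\theta_j)$ have the form $1+\pi k/4$ with $k\ge0$, and each value occurs at most four times. Thus
$$\sum_je^{-c_j^2/16}\le4\sum_{k\ge1}\exp\Big(-\frac{c^2}{16}\sqrt{\frac{\pi k}{4m}}\Big)\lesssim\frac m{c^4}.$$
For a large absolute constant $c$, the theorem applies. After replacing $x$ by $-x$ if necessary, at least $p/4\ge m/32$ coordinates equal $-1$.

Replace $a_{n_i}$ by $(1+x_i)a_{n_i}$ and $a_{n_i'}$ by $a_{n_i'}-x_ia_{n_i}$, where each pair has been labeled from the outset so that $a_{n_i}\le a_{n_i'}$. The entries stay nonnegative, the cell masses are unchanged, and at least $m/32$ entries vanish. The change in the Legendre sum is $E(\theta)=\langle x,v(\theta)\rangle$, which satisfies (A.5) at every $\theta_j$.

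*Interpolation.* The function $E$ is a trigonometric polynomial of degree less than $2N$. Let $W$ be the de la Vallée Poussin kernel whose Fourier coefficients equal $1$ up to order $2N$ and decrease linearly to $0$ at order $4N$. If $d_j$ is the distance from $\theta$ to $\theta_j$ on the circle, then
$$E(\theta)=\frac1{8N}\sum_jE(\theta_j)W(\theta-\theta_j),\qquad |W(\theta-\theta_j)|\lesssim\frac N{(1+Nd_j)^{2}}.$$
Since $\theta^*$ is $1$-Lipschitz, $\Lambda(y(\theta_j)/m)\le(1+Nd_j)^{1/4}\Lambda(y(\theta)/m)$. Also $\sum_j(1+Nd_j)^{-7/4}\lesssim1$. This proves (A.5) for all $\theta$.

*Iteration.* Repeat the reduction until fewer than $8M$ entries remain. The successive values of $m$ are at least $8M$, and each is at most $31/32$ times the previous one. Since
$$\frac1m\Lambda(y/m)\le\Big(\frac Mm\Big)^{3/4}\frac1M\Lambda(y/M),$$
the errors (A.5) add up to the stated bound. ∎

### A.4. A limit to thinning

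The lower bounds rest on the fact that a good approximation must spread its spectrum over many cells.

**Lemma A.1.** *Assume $(\mathrm P_\alpha)$. There is an integer $L\ge2$, depending only on $A$ and $\alpha$, with the following property. Let $r\ge0$ satisfy $\|C_r-C\|_\infty\le\varepsilon$, and let $N,M$ be integers with*
$$L\le M\le\min(N/2,\,N^{-\alpha}/\varepsilon).$$
*Call a cell $J$ of $I_N$ light if $r(J)\le LN^{-\alpha}/M$. Then the light cells have total $r$-mass at least $N^{-\alpha}/L$.*

*Proof.* The implied constants in this proof do not depend on $L$. Let $1\le h\le N$. Let $u$ be a $C^2$ function whose support lies in $[N/2,3N]$ and is covered by $k$ intervals of length $3h$. Suppose that $|u|+h|u'|+h^2|u''|\lesssim1$. We claim that
$$\Big|\sum_n(r_n-a_n)u(n)\Big|\lesssim\varepsilon\sqrt{kN/h}.\tag{A.6}$$

The argument is of Carlson–Beurling type. Put $U(t)=\sum_n(2n+1)u(n)P_n(t)$. By orthogonality, the left side of (A.6) is at most $\frac\varepsilon2\int_{-1}^1|U|\,\mathrm dt$. The three-term recurrence gives $(1+h^2(1-t))U(t)=\sum_n(2n+1)\tilde u_nP_n(t)$, where
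$$\tilde u_n=u(n)-\frac{h^2}2\big(u(n+1)-2u(n)+u(n-1)\big)-h^2\,\frac{u(n+1)-u(n-1)}{4n+2}.$$
These numbers are bounded, and they vanish except for $O(kh)$ indices, all of order $N$. Hence the $L^2(-1,1)$ norm of $(1+h^2(1-t))U$ is $O(\sqrt{khN})$. The norm of $(1+h^2(1-t))^{-1}$ is at most $1/h$, and the Cauchy–Schwarz inequality proves (A.6).

First take $h=N$, $k=1$, and a bump $0\le u\le1$ supported in $I_N$ and equal to $1$ on its middle half. Since $N\ge2L$ and $\varepsilon\le N^{-\alpha}/L$, condition $(\mathrm P_\alpha)$ and (A.6) give $r(I_N)\gtrsim N^{-\alpha}$ when $L$ is large.

Next suppose that $k$ cells are not light, and write their total mass as $XN^{-\alpha}$, so that $X\ge Lk/M$. Take $h=N/M$. Let $u$ be a sum of $k$ nonnegative bumps, each equal to $1$ on one of these cells and supported in its concentric triple. By $(\mathrm P_\alpha)$, (A.6) and $\varepsilon\le N^{-\alpha}/M$,
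$$X\lesssim k/M+\sqrt{k/M}\le2\sqrt{k/M}\le2\sqrt{X/L}.$$
Thus $X\lesssim1/L$. For large $L$, the light cells carry at least half of $r(I_N)$, and the lemma follows. ∎

### A.5. Proof of Theorem 3.1(ii) and (iii)

We first show that, under $(\mathrm P_\alpha)$,
$$\|C_r-C\|_\infty\le\varepsilon\quad\text{and}\quad|\nu|\le\varepsilon\qquad\Longrightarrow\qquad T(r,\nu)\gtrsim\Phi_\alpha(\varepsilon).\tag{A.7}$$
We may assume that $T(r,\nu)$ is finite. Let $N$ run over the powers of two in $[L^3,(L\varepsilon)^{-1/\alpha}]$. Apply Lemma A.1 with $M=\lfloor\min(N^{1/3},N^{-\alpha}/\varepsilon)\rfloor$. Let $E_N$ be the set of degrees in the light cells, and put
$$F_N(\rho)=MN^{\alpha+5/3}\sum_{n\in E_N}r_nj_n(\rho)^2 .$$

By (A.3), $j_n(\rho)^2\lesssim N^{-3/2}(|\rho-n|+N^{1/3})^{-1/2}$ for all $\rho\ge0$ and $n\in I_N$. Ordering the cells by their distance from $\rho$ gives
$$F_N(\rho)\lesssim N^{5/3}\Big(N^{-5/3}+\sum_{k=1}^MN^{-3/2}(kN/M)^{-1/2}\Big)\lesssim1+MN^{-1/3}\lesssim1 .$$
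Moreover, (A.3) gives $F_N(\rho)\lesssim(N/\rho)^2$ for $\rho\ge4N$, and $F_N(\rho)\lesssim N^2(e/4)^{2N}$ for $\rho\le N/2$. Consequently $\sum_NF_N(\rho)\lesssim1$, uniformly in $\rho$.

Let $T_N=\sum_{n\in I_N}r_n/\lambda_n(\nu)$. Lemma A.1 and the Cauchy–Schwarz inequality give
$$N^{-2\alpha}\lesssim r(E_N)^2\le T_N\sum_{n\in E_N}r_n\lambda_n(\nu)=\frac{T_N}{MN^{\alpha+5/3}}\int F_N\,\mathrm d\nu .$$
Since $MN^{5/3-\alpha}\asymp\beta_N$, this says that $\beta_N\lesssim T_N\int F_N\,\mathrm d\nu$. A second application of Cauchy–Schwarz yields
$$\Big(\sum_N\beta_N^{1/2}\Big)^2\lesssim\Big(\sum_NT_N\Big)\int\sum_NF_N\,\mathrm d\nu\lesssim\varepsilon\,T(r,\nu).$$
The sum on the left omits only a bounded number of terms of $\Sigma$ at each end. Consecutive terms are comparable, so it has the same order as $\Sigma$. Now (3.1) proves (A.7).

For (ii), suppose that an admissible design has $\|R-C\|_\infty+\|D\|_\infty\le\varepsilon$. Averaging over rotations gives the hypotheses of (A.7), because $|\nu|=D_\nu(0)$. Theorem 2.1(i) then gives $K\gtrsim\Phi_\alpha(\varepsilon)$.

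For (iii), suppose only that $\|C_r+D_\nu-C\|_\infty\le\varepsilon$. We have $C(0)+C(\pi)=0$ and $C_r(0)+C_r(\pi)\ge0$. As $j_0\ge-1/4$,
$$\tfrac34|\nu|\le D_\nu(0)+D_\nu(\pi)\le2\varepsilon .$$
Hence $|\nu|\le3\varepsilon$ and $\|C_r-C\|_\infty\le4\varepsilon$. Apply (A.7) with $4\varepsilon$, and then Theorem 2.1(i). ∎

### A.6. Proof of Theorem 3.2

Both bounds use the inequality $|xj_0'(x)|=|\cos x-j_0(x)|\le2$.

*Upper bound.* Let $\nu_0(\mathrm d\rho)=\tau(1+\rho)^{-2}\mathrm d\rho$. By (A.3) and (A.4), $\lambda_n(\nu_0)\asymp\tau(n+1)^{-3}$. Fix $\tau>0$ so small that $a_n'=a_n-(2n+1)\lambda_n(\nu_0)\ge0$ for all $n$. Then $C=C_{a'}+D_{\nu_0}$.

Let $H\asymp1/\varepsilon$ be a power of $64$. Put $r_n=a_n'$ for $n<H^{5/6}$ and $r_n=0$ for $n\ge H$. For each power of two $N\in[H^{5/6},H)$, define $r$ on $I_N$ by applying Lemma 3.4 to $a'$ with
$$M=\lceil(H/N)^{3/2}\rceil\le N.$$
This block contributes an error $O(1/(NM))=O(N^{1/2}H^{-3/2})$. Summing over $N$ and adding the tail gives $\|C_r-C_{a'}\|_\infty\lesssim1/H$.

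In each cell $J$ of these blocks with $r(J)>0$, remove half of the measure $\nu_0|_J$. Place the removed mass at the points $n+1/2$, $n\in J$, in proportion to $r_n$. Call the resulting measure $\nu$. Within $I_N$, a mass $O(1/N)$ moves by at most $2N/M$, and $|\partial_\rho j_0(\rho t)|\le2/N$ there. The chordal covariance therefore changes by $O(1/(NM))$ per block. Thus $\|C_r+D_\nu-C\|_\infty\lesssim1/H$.

Each of these cells has $r(J)=a'(J)\lesssim1/(NM)\asymp\nu_0(J)$. Hence $\nu(\{n+1/2\})\gtrsim r_n$, and (A.4) gives $r_n/\lambda_n(\nu)\lesssim N^{5/3}$ for each of the fewer than $8M$ retained degrees in $I_N$. For the low degrees we use $\nu\ge\nu_0/2$. Altogether,
$$T(r,\nu)\lesssim\sum_{n<H^{5/6}}(n+1)+\sum_NH^{3/2}N^{1/6}\lesssim H^{5/3}.$$
Theorem 2.1(ii) and a rescaling of $\varepsilon$ give the upper bound.

*Lower bound.* Suppose that $\|C_r+D_\nu-C\|_\infty\le\varepsilon$. Then $|\nu|\lesssim1$. The quantities $C_r(0)-C_r(\theta)$ and $D_\nu(0)-D_\nu(\theta)$ are nonnegative, and their sum is $O(\theta+\varepsilon)$. Apply (A.2) to the first. In the second, take $2\sin(\theta/2)=1/x$ and use $j_0\le\sin1$ on $[1,\infty)$. We obtain
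$$\sum_{n\ge x}r_n+\nu([x,\infty))\lesssim\frac1x+\varepsilon,\qquad x\ge1.\tag{A.8}$$

The chords corresponding to the angles $\pi$ and $\pi-\delta$ differ in length by $O(\delta^2)$. Since $|\partial_tj_0(\rho t)|\le2/t$, it follows that $|D_\nu(\pi)-D_\nu(\pi-\delta)|\lesssim\delta^2$ for small $\delta$. Let $\delta$ be a large fixed multiple of $\varepsilon$. The assumption on $C$ at $\pi$ then forces
$$\delta\lesssim|C_r(\pi)-C_r(\pi-\delta)|\le\sum_nr_n\min(2,n^2\delta^2).$$
For $0<\eta\le1$, dyadic summation in (A.8) shows that the degrees $n<\eta/\delta$ contribute $O(\eta\delta)$ to the last sum. Fixing $\eta$ small, we get
$$\sum_{n\ge\eta/\delta}r_n\gtrsim\varepsilon .$$
For these degrees, (A.3) and (A.8) give
$$\lambda_n(\nu)\lesssim(e/4)^{2n}+n^{-5/3}\,\nu([n/2,\infty))\lesssim\varepsilon^{8/3}.$$
Thus $T(r,\nu)\gtrsim\varepsilon^{-5/3}$, and Theorem 2.1(i) completes the proof. ∎

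### A.7. Proof of Theorem 3.3

Put $m_N=\min(N,N^{-\alpha}/\varepsilon)$ for the powers of two $N\le\varepsilon^{-1/\alpha}$. Step 1 of Section 3.2 gives an approximation with error $O(\varepsilon)$ and with $O(m_N)$ nonzero coefficients in $I_N$.

Conversely, assume $(\mathrm P_\alpha)$ and apply Lemma A.1 with $M=\lfloor\min(N/2,N^{-\alpha}/\varepsilon)\rfloor$, for $2L\le N\le(L\varepsilon)^{-1/\alpha}$. At least $M/L^2\asymp m_N$ cells of $I_N$ then contain a nonzero coefficient.

The optimal numbers of degrees and of harmonics therefore have the orders of $\sum_Nm_N$ and $\sum_NNm_N$. Splitting these geometric sums at $N=\varepsilon^{-1/(1+\alpha)}$ gives the stated expressions. ∎
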